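\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\hn}{\hat{n}}
\newcommand{\Bd}{\mathcal{B}_{\hat{n}}}
\newcommand{\ind}{\mathbf{1}}

\title{A Swapping Proof of the Compression Bound\\ for Disagreement-Based Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiener, Hanneke, and El-Yaniv showed that the version space compression set size
determines the label complexity of the CAL algorithm up to logarithmic factors.
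We give a short, self-contained proof of their theorem. Exchanging two data points
turns a label request into a member of the compression set, and this symmetry shows
that a certain product has expectation exactly one. Markov's inequality then bounds
the number of requests. No generalization bound and no other concentration inequality
is needed, and the resulting bound has one logarithmic factor fewer than the original.
As applications, we determine the number of requests up to constant factors, and
shorten the proof of the same authors' bound on the disagreement coefficient.
\end{abstract}

\section{Introduction}

An active learner sees unlabeled examples and chooses which labels to pay for. Its
\emph{label complexity} is the number of labels it needs to reach a given error rate.
The basic \emph{disagreement-based} learner is the algorithm CAL of \citet*{CAL94},
which asks for a label exactly when the earlier labels do not determine it. The main
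theorem of \citet*[Theorem~9]{WHE15} bounds the label complexity of CAL from above and
below by quantiles of the \emph{version space compression set size} $\hn$, the least
number of sample points that rule out the same classifiers as the whole
sample.\footnote{Result numbers for that paper refer to the arXiv version of April 2014.}

The difficulty lies in the upper bound, and the original proof has three stages. First,
the compression bound of \citet{LW86}, a union bound over subsamples of a fixed size,
controls the probability of the region of disagreement. Second, a union bound over
sizes accounts for $\hn$ being random. Third, Bernstein's inequality for martingales
converts these probabilities into a count of label requests. Later work has improved the
first stage. \citet{Han16} removed a logarithmic factor by an induction on the sample
size. \citet{HK21} obtained a sharper statement from the stable compression bound of
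\citet*{BHMZ20}, which replaces the family of all subsamples by a small covering family.
This is the shortest earlier route we know. It keeps the second and third stages, and
it requires a stable compression scheme for the region of disagreement. The bound of
\citet{CG23} for stable schemes, recently given an elementary proof by \citet{PT26},
also controls a probability rather than a count.

In this article we replace all three stages by one identity, and never estimate the
probability of the region of disagreement. Call a sample point \emph{essential} if the
other points do not determine its label. CAL requests a label exactly when the newest
point is essential, and an older point that is essential must lie in the compression
set. We pair each new position with an old one. Swapping the two points exchanges these
two events and does not affect the later pairs. This gives Lemma~\ref{lem:swap}, from
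which the theorem follows in Section~\ref{sec:cal}.

The ingredients have a long history. Permuting a double sample goes back to
\citet{VC71}. Asking whether the newest point is essential is the leave-one-out argument
\citep*{HLW94}, known in geometry as backwards analysis \citep{Sei93}. That essential
points lie in the compression set was observed by \citet{WHE15}, who used it to bound
the disagreement coefficient. Closest in method are the high-probability leave-one-out
bounds of \citet*{CHR15} and \citet*{ACSZ23}. Those assume a bound on the leave-one-out
count of \emph{every} prefix of the data, whereas the theorem at hand supplies only
quantiles of $\hn$ at powers of two. Our contribution is the pairing, which charges a
whole interval of requests to the random compression set of a single earlier prefix.

\section{Preliminary Definitions}
\label{sec:def}

Fix a set $\F$ of classifiers $\mathcal{X}\to\{-1,+1\}$, a target $f^*\in\F$, and a
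distribution $P$ on $\mathcal{X}$. The points $x_1,x_2,\ldots$ are drawn independently
from $P$ and labeled by $f^*$. As usual, all quantities considered are assumed
measurable. Write $\er(h)=P(h\neq f^*)$. For $H\subseteq\F$, let $\DIS(H)$ be the set of
points on which two members of $H$ differ. The \emph{version space} at time $m\ge0$ is
\[
V_m=\{h\in\F : h(x_i)=f^*(x_i)\text{ for all } i\le m\}.
\]

\begin{definition}[Version Space Compression Set Size]
A set $J\subseteq\{1,\ldots,m\}$ is a \emph{compression set} at time $m$ if every
$h\in\F$ that is correct on $\{x_j:j\in J\}$ belongs to $V_m$. Let $\hn_m$ be the least
size of such a set. For $\delta\in(0,1]$, let $\Bd(m,\delta)$ be the least integer
$b\ge0$ with $\P(\hn_m>b)\le\delta$.
\end{definition}

This quantity is due to \citet{Han07b} and, independently, to \citet{EW10}. We approach
it through the following notion.

\begin{definition}[Essential Points]
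For $i\le t$, the point $x_i$ is \emph{essential at time $t$} if some $h\in\F$ errs on
$x_i$ and is correct on $x_j$ for all $j\le t$ with $j\neq i$. Let $I(i,t)$ be the
indicator of this event, and let $K_t=\sum_{i\le t}I(i,t)$.
\end{definition}

A classifier witnessing $I(i,t)=1$ also witnesses $I(i,s)=1$ for $i\le s\le t$. It
further shows that no compression set at time $s$ can omit $i$. Therefore
\begin{equation}
\label{eq:ess}
I(i,t)\le I(i,s)\quad\text{for } i\le s\le t,
\qquad\text{and}\qquad K_s\le\hn_s .
\end{equation}

\section{Tight Analysis of CAL by Swapping}
\label{sec:cal}

Given a budget $n\ge1$, the algorithm $\mathrm{CAL}(n)$ scans $x_1,x_2,\ldots$ and
requests the label of $x_t$ if and only if $x_t\in\DIS(V_{t-1})$. A skipped point does
not change the version space, so the requested labels determine $V_t$. The algorithm
stops at the time $T_n$ of its $n$th request and returns an arbitrary member of
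$V_{T_n}$. If there is no $n$th request, put $T_n=\infty$ and $V_\infty=\bigcap_t V_t$.

Let $N_m$ be the number of requests among the first $m$ points when the budget is
unlimited. Since $f^*\in V_{t-1}$, we have $x_t\in\DIS(V_{t-1})$ exactly when
$I(t,t)=1$. The requested indices form a compression set, so
\begin{equation}
\label{eq:N}
\hn_m\le N_m=\sum_{t=1}^m I(t,t).
\end{equation}
The next lemma gives a bound in the other direction.

\begin{lemma}[Swapping]
\label{lem:swap}
For any integers $a\ge s\ge1$ and any $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
N_{a+s}-N_a\le 2\hn_s+2\log_2(1/\eta).
\]
\end{lemma}

\begin{proof}
For $i=1,\ldots,s$, let
\[
Q_i=I(a+i,\,a+i)\qquad\text{and}\qquad C_i=I(i,\,a+i).
\]
Then $\sum_i Q_i=N_{a+s}-N_a$ by \eqref{eq:N}, and $\sum_i C_i\le K_s\le\hn_s$ by
\eqref{eq:ess}.

Swapping $x_i$ with $x_{a+i}$ preserves the distribution of the data and exchanges $Q_i$
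with $C_i$. For $j>i$ it changes neither $Q_j$ nor $C_j$, because it reorders the first
$a+j$ points while leaving positions $j$ and $a+j$ in place. So for any nonempty
$J\subseteq\{1,\ldots,s\}$, the swap with $i=\min J$ negates $\prod_{j\in J}(Q_j-C_j)$,
and this product has mean zero. Multiplying out, we obtain
\begin{equation}
\label{eq:id}
\E\prod_{i=1}^s\Bigl(1+\frac{Q_i-C_i}{2}\Bigr)=1 .
\end{equation}
All four pairs $q,c\in\{0,1\}$ satisfy $1+(q-c)/2\ge2^{q/2-c}$. Hence
$\E\,2^{(N_{a+s}-N_a)/2-\hn_s}\le1$, and Markov's inequality gives the claim.
\end{proof}

We now pass to the label complexity. Call $H\subseteq\F$ \emph{$\epsilon$-good} if every
$h\in H$ has $\er(h)\le\epsilon$. The label complexity of CAL and the sample complexity
of consistent passive learning are, respectively,
\begin{align*}
\Lambda(\epsilon,\delta)&=\min\{n\ge1:\P(V_{T_n}\text{ is $\epsilon$-good})\ge1-\delta\},\\
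M(\epsilon,\delta)&=\min\{m\ge1:\P(V_m\text{ is $\epsilon$-good})\ge1-\delta\}.
\end{align*}
The following is the theorem of \citet{WHE15}, with their hypotheses, their lower bound,
and a sharper upper bound. The upper bound is vacuous if $M(\epsilon,\delta/2)=\infty$.

\begin{theorem}
\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $\beta\in\bigl(0,\frac{1-\delta}{\delta}\bigr)$. Put
$M=M(\epsilon,\delta/2)$, $L=\log_2(2M)$, and $D=\{1,2,4,\ldots\}\cap[1,M]$. For any
sequence $\delta_m\in(0,1]$ with $\sum_{s\in D}\delta_s\le\delta/2$,
\[
\max_{m\le M(\epsilon,1-\beta\delta)}\Bd\bigl(m,(1+\beta)\delta\bigr)
\;\le\;\Lambda(\epsilon,\delta)\;\le\;
3+6L\Bigl(\max_{s\in D}\Bd(s,\delta_s)+\log_2\frac{12L}{\delta}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $U$ denote the claimed upper bound, and note that $|D|\le L$. Split $D$ into its
intersections with $\{1,4,16,\ldots\}$ and $\{2,8,32,\ldots\}$. One of the two parts,
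call it $G$, has $\sum_{s\in G}\delta_s\le\delta/4$. With probability at least
$1-\delta$, the following all hold.
\begin{enumerate}
\item[(i)] $V_M$ is $\epsilon$-good. This fails with probability at most $\delta/2$.
\item[(ii)] $\hn_s\le\Bd(s,\delta_s)$ for all $s\in G$. This fails with probability at
most $\delta/4$.
\item[(iii)] $N_{a+s}-N_a\le2\hn_s+2\log_2(12L/\delta)$ for all $s\in G$ and
$a\in\{s,2s,3s\}$. By Lemma~\ref{lem:swap}, this fails with probability at most
$3L\cdot\delta/(12L)=\delta/4$.
\end{enumerate}
The intervals $(s,4s]$ with $s\in G$ cover $(2,M]$, and $N_2\le2$. Summing (iii) and
using (ii) therefore gives $N_M\le U-1<\lfloor U\rfloor$. So $T_{\lfloor U\rfloor}>M$,
and $V_{T_{\lfloor U\rfloor}}\subseteq V_M$ is $\epsilon$-good by (i). Thus
$\Lambda(\epsilon,\delta)\le U$.

For the lower bound we follow the original argument. Let $n=\Lambda(\epsilon,\delta)$,
which we may assume finite, and let $m\le M(\epsilon,1-\beta\delta)$. We must show
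$\P(\hn_m>n)\le(1+\beta)\delta$. This is trivial for $m\le1$, so let $m\ge2$. If
$\hn_m>n$, then $N_m>n$ by \eqref{eq:N}, so $T_n\le m-1$ and $V_{m-1}\subseteq V_{T_n}$.
Then either $V_{T_n}$ is not $\epsilon$-good or $V_{m-1}$ is $\epsilon$-good. The first
event has probability at most $\delta$. The second has probability less than
$\beta\delta$, because $1\le m-1<M(\epsilon,1-\beta\delta)$.
\end{proof}

The upper bound as stated by \citet{WHE15} is, for a universal constant $c$ and with
$0\ln\infty=0$,
\begin{equation}
\label{eq:orig}
\Lambda(\epsilon,\delta)\le
c\Bigl(\max_{m\le M}\Bd(m,\delta_m)\ln\frac{em}{\Bd(m,\delta_m)}+\ln\frac{L}{\delta}\Bigr)L .
\end{equation}
Theorem~\ref{thm:main} gives this with $c=42$. Indeed, $\Bd(m,\delta_m)\le m$, so the
logarithm multiplying it is at least $1$. For $M\ge2$ we have $L\ge2$, and hence
$3+6L\log_2(12L/\delta)\le42L\ln(L/\delta)$.\footnote{If $M=1$ then
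$\Lambda(\epsilon,\delta)=1$, and \eqref{eq:orig} is immediate unless
$\Bd(1,\delta_1)=0$. In that case the events ``$V_1=\F$'' and ``$V_1$ is
$\epsilon$-good'' each have probability above $1/2$. So $\F$ itself is $\epsilon$-good
and no label is needed. Here \eqref{eq:orig} must be read as allowing the budget $0$, as
the example $\F=\{f^*\}$, $\delta\to1$ shows, and it is then trivial.}

\begin{remark}
We keep only every second power of two because the hypothesis lets the quantile bounds
use up a failure probability of $\delta/2$, while (i) uses the other $\delta/2$. A union
bound over all of $D$ would leave nothing for (iii). The original proof passes over this
point.
\end{remark}

\section{Applications}

The proof of the main theorem is now complete. This section uses essential points to
recover the accompanying bounds of \citet{WHE15} on the number of requests and on the
disagreement coefficient.

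\subsection{The Number of Requests up to Constant Factors}

Identity \eqref{eq:id} can be applied at all scales at once, and with either sign.

\begin{theorem}
\label{thm:two}
For $m=2^k$ and $\delta\in(0,1)$, each of the following two inequalities holds with
probability at least $1-\delta$:
\[
\frac13\sum_{j=1}^{k}K_{2^j}-\frac23\log_2\frac1\delta
\;\le\;N_m-N_1\;\le\;
2\sum_{j=0}^{k-1}K_{2^j}+2\log_2\frac1\delta .
\]
\end{theorem}

\begin{proof}
Take $a=s$ in the proof of Lemma~\ref{lem:swap}, and write $R_s=N_{2s}-N_s=\sum_iQ_i$.
By \eqref{eq:ess}, $I(i,2s)\le C_i$ and $I(s+i,2s)\le Q_i$, so
$K_{2s}-R_s\le\sum_iC_i\le K_s$. Consequently
\[
Z_s:=2^{R_s/2-K_s}\le\prod_{i=1}^s\Bigl(1+\frac{Q_i-C_i}2\Bigr),
\qquad
Z_s':=2^{(K_{2s}-3R_s)/2}\le\prod_{i=1}^s\Bigl(1+\frac{C_i-Q_i}2\Bigr).
\]
Let $W\ge0$ be a bounded function of the data that is invariant under permutations of
the first $2s$ points. The swaps leave $W$ unchanged, so $W\prod_{j\in J}(Q_j-C_j)$ has
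mean zero for every nonempty $J$. Hence $\E[Z_sW]\le\E W$ and $\E[Z_s'W]\le\E W$.

Each $Z_t$ is invariant under permutations of the first $t$ points, so we may take
$W=Z_{2s}Z_{4s}\cdots Z_{m/2}$, with $W=1$ when $s=m/2$. Doing so for
$s=1,2,4,\ldots,m/2$ in turn gives $\E[Z_1Z_2Z_4\cdots Z_{m/2}]\le1$. The same holds for
the $Z_s'$. Markov's inequality applied to these two products gives the upper and the
lower bound, respectively.
\end{proof}

For arbitrary $m$, round up to a power of two and use $K_s\le\hn_s$. Together with
\eqref{eq:N}, this shows that with probability at least $1-\delta$,
\[
\max_{t\le m}\hn_t\;\le\;N_m\;\le\;1+2\sum_{j\ge0:\,2^j<m}\hn_{2^j}+2\log_2\frac1\delta ,
\]
and the left inequality always holds. The sum has at most $\log_2(2m)$ terms, so this
implies the data-dependent bound of \citet[Lemma~5]{WHE15}, with smaller constants.
Their Theorem~8 follows on replacing $\delta$ by $\delta/2$ and each $\hn_s$ by its
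quantile.

\subsection{Relating $\hat{n}$ to the Disagreement Coefficient}

Let $A_r=\DIS(\{h\in\F:\er(h)\le r\})$. The \emph{disagreement coefficient} of
\citet{Han07a} is $\theta(r_0)=\max\{1,\sup_{r>r_0}P(A_r)/r\}$. The agnostic results of
\citet{WHE15} rest on their Theorem~3, which is the next statement with $16$ and $512$
in place of $12$ and $6$. We keep their idea of counting essential points, and the
first-moment estimate they take from \citet{Han12}. One use of the Cauchy--Schwarz
inequality replaces their Chernoff and Markov bounds.

\begin{theorem}
For every $r_0\in(0,1)$,
\[
\theta(r_0)\le\max\Bigl\{12\max_{r\in(r_0,1)}\Bd\bigl(\lceil1/r\rceil,\tfrac1{20}\bigr),\;6\Bigr\}.
\]
\end{theorem}

\begin{proof}
Fix $r>r_0$ with $P(A_r)/r>6$, so that $r<1/6$. Put $m=\lceil1/r\rceil$,
$b=\Bd(m,1/20)$, and $\mu=mP(A_r)$. Since $\mu\ge P(A_r)/r>6$, it suffices to show
$\mu\le12b$. Let $Z$ count the indices $i\le m$ with $x_i\in A_r$, and let $Y$ count
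those among them with $I(i,m)=1$.

For each $x\in A_r$, some $h\in\F$ with $\er(h)\le r$ errs on $x$. Given $x_i=x$, this
$h$ is correct on the other $m-1$ points with probability at least
$(1-r)^{1/r}\ge(5/6)^6>1/3$. So $\E Y\ge\mu/3$.

On the other hand, $Y\le\min\{Z,\hn_m\}\le b+Z\,\ind[\hn_m>b]$ by \eqref{eq:ess}. Since
$Z$ is binomial with mean $\mu$, we have $\E Z^2\le\mu^2+\mu\le\frac76\mu^2$. The
Cauchy--Schwarz inequality now gives
\[
\mu/3\le\E Y\le b+\sqrt{\E Z^2/20}\le b+\mu/4 ,
\]
that is, $\mu\le12b$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023)Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023. arXiv:2304.09167.

\bibitem[Bousquet et~al.(2020)Bousquet, Hanneke, Moran, and Zhivotovskiy]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
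Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
arXiv:2005.11818.

\bibitem[Campi and Garatti(2023)]{CG23}
M.~C. Campi and S.~Garatti. Compression, generalization and learning.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Chang et~al.(2015)Chang, Har-Peled, and Raichel]{CHR15}
H.-C. Chang, S.~Har-Peled, and B.~Raichel.
From proximity to utility: A Voronoi partition of Pareto optima. In \emph{SoCG}, 2015.
arXiv:1404.3403.

\bibitem[Cohn et~al.(1994)Cohn, Atlas, and Ladner]{CAL94}
D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning.
\emph{Machine Learning}, 15:201--221, 1994.

\bibitem[El-Yaniv and Wiener(2010)]{EW10}
R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective classification.
\emph{Journal of Machine Learning Research}, 11:1605--1641, 2010.

\bibitem[Hanneke(2007a)]{Han07a}
S.~Hanneke. A bound on the label complexity of agnostic active learning.
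In \emph{ICML}, 2007.

\bibitem[Hanneke(2007b)]{Han07b}
S.~Hanneke. Teaching dimension and the complexity of active learning.
In \emph{COLT}, 2007.

\bibitem[Hanneke(2012)]{Han12}
S.~Hanneke. Activized learning: Transforming passive to active with improved label
complexity. \emph{Journal of Machine Learning Research}, 13:1469--1587, 2012.

\bibitem[Hanneke(2016)]{Han16}
S.~Hanneke. Refined error bounds for several learning algorithms.
\emph{Journal of Machine Learning Research}, 17:1--55, 2016. arXiv:1512.07146.

\bibitem[Hanneke and Kontorovich(2021)]{HK21}
S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: New applications and
an optimal SVM margin bound. In \emph{ALT}, 2021. arXiv:2011.04586.

\bibitem[Haussler et~al.(1994)Haussler, Littlestone, and Warmuth]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115:248--292, 1994.

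\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability.
Manuscript, 1986.

\bibitem[Paccagnan and Tirlea(2026)]{PT26}
D.~Paccagnan and M.~Tirlea. Preferent compression bounds are tight.
arXiv:2609.36030, 2026.

\bibitem[Seidel(1993)]{Sei93}
R.~Seidel. Backwards analysis of randomized geometric algorithms.
In \emph{New Trends in Discrete and Computational Geometry}. Springer, 1993.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies
of events to their probabilities.
\emph{Theory of Probability and its Applications}, 16:264--280, 1971.

\bibitem[Wiener et~al.(2015)Wiener, Hanneke, and El-Yaniv]{WHE15}
Y.~Wiener, S.~Hanneke, and R.~El-Yaniv.
A compression technique for analyzing disagreement-based active learning.
\emph{Journal of Machine Learning Research}, 16:713--745, 2015. arXiv:1404.1504.

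\end{thebibliography}

\end{document}
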